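\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\NN}{\mathscr{N}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\varepsilon}

\title{Limits of Gibbs posterior adaptation for the personalized minimum clinically important difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a scalar minimum clinically important difference (MCID), the Gibbs posterior adapts to an unknown index $\gamma$ that describes how easily the MCID is identified. We determine how much of this property survives when the MCID is a $\beta$-H\"older function of $d$ covariates. Suppose that the prior does not depend on the sample size, that the learning rate is bounded and deterministic, and that the posterior retains the scalar rates at a constant MCID for all $\gamma\le g$. We prove that its worst-case excess risk over a H\"older ball cannot be of smaller order than $n^{-(1+g)/(1+2g+d/\beta)}$, the minimax rate for the hardest index, even when the outcomes are noiseless. For a constant learning rate, the same holds at every $\gamma\le g$. The prior is otherwise arbitrary. We also construct one prior, depending on $g$ and on known bounds for the design and noise but not on $\beta$ or $\gamma$, whose posterior with learning rate one attains this bound when $\beta>d$ and the minimax rate when $\beta<d$. Within this class of posteriors, adaptation to both smoothness and index, up to subpolynomial factors, is therefore possible if and only if $\beta\le d$.
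\end{abstract}

\section{Introduction}
\label{S:intro}

A treatment can change a diagnostic measurement without making patients feel any better. The \emph{minimum clinically important difference}, or MCID, is the level of the measurement above which a patient is more likely than not to report a benefit. Since that level may vary with age, baseline severity and other covariates, \citet{hedayat} also introduced a \emph{personalized} MCID, which is a function of the covariates. Both versions minimize a misclassification risk, so inference can be based on a Gibbs posterior \citep{bissiri}, with no model for the data.

\citet{sm2017} studied the scalar case. They showed that the Gibbs posterior concentrates within distance $n^{-1/(1+2\gamma)}$ of the MCID, where the ``ease of identification'' index $\gamma$ measures how flat the response probability is near the MCID. Neither their prior nor their unscaled loss uses $\gamma$, so easier problems automatically yield faster rates. They closed by proposing an extension to the personalized MCID, using the smoothness-adaptive techniques of \citet{sm2020}. The personalized problem was taken up in \citet{sm2023}. In the general theory there, as in \citet{gm2020}, the learning rate must be small in a sense that depends on the unknown distribution. This leaves open whether some prior can keep the automatic adaptation to $\gamma$ while also adapting to smoothness.

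In this paper we answer that question for priors that do not depend on $n$ and learning rates that are bounded and deterministic. Let the MCID have smoothness $\beta$ in $d$ covariates, and let $\gamma$ range over $[0,g]$. Suppose that, at a constant MCID, the posterior is polynomially faster throughout this range than the minimax rate for $(\beta,g)$. Theorem~\ref{thm:lower} shows that it then cannot beat that minimax rate over the $\beta$-smooth functions, even with noiseless outcomes. For $\beta>d$ this is a polynomial loss: the whole benefit of easy identification disappears from the excess risk. Theorem~\ref{thm:upper} shows that the bound is sharp and that there is no loss for $\beta<d$. The prior that achieves this uses known bounds on the design and noise, and is supported on functions with small, deliberate errors.

The obstruction belongs to the posterior and not to the estimation problem. \citet{tsybakov2004} and \citet{tvdg} constructed estimators that adapt to both quantities up to logarithms, the latter with a non-random penalty. Among negative results, the closest are those of \citet{gl2007}, \citet{zhu2025} and \citet{zhu2026}, who exhibit priors for which Bayesian and related classifiers overfit. Limitations of penalized model selection appear in \citet{kearns}, for penalties based on model dimension, and in \citet{lecue} and \citet{arlot}, for specially constructed families of candidates. Here the function class is a standard one and the statistician is free to choose the prior. The main difficulty is that the prior may contain arbitrarily irregular functions, so no entropy bound on its support is available.

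Section~\ref{S:mcid} sets up the problem and recalls the benchmark rates. Section~\ref{S:gibbs} presents the lower bound, the construction and its convergence rates. Section~\ref{S:examples} gives examples, Section~\ref{S:discuss} concludes, and the proofs are in the Appendix.

\section{Personalized minimum clinically important difference}
\label{S:mcid}

\subsection{Notation and definitions}

We observe independent copies $T_1,\ldots,T_n$ of $T=(X,Z,Y)\sim P$, where $X\in[0,1]$ is the diagnostic measurement, $Z\in[0,1]^d$ holds the covariates, and $Y\in\{-1,1\}$ is the reported outcome. Put $\eta(x,z)=P(Y=1\mid X=x,Z=z)$. Let $\Theta$ be the set of measurable functions $\theta:[0,1]^d\to[0,1]$, and let $\|\cdot\|_p$ be the Lebesgue $L_p$ norm. With $\sign(0)=1$, the loss, risk and empirical risk are
\[
\ell_\theta(x,z,y)=\tfrac12\{1-y\,\sign(x-\theta(z))\},\qquad R(\theta)=P\ell_\theta,\qquad R_n(\theta)=\PP_n\ell_\theta .
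\]
The personalized MCID $\theta^\star$ minimizes $R$, and $\ex(\theta)=R(\theta)-R(\theta^\star)$ is the excess risk. In the next two assumptions, $A\ge1$ and $\gamma\ge0$ are constants.

\begin{assumption}
\label{asp:one}
The density of $(X,Z)$ lies between $A^{-1}$ and $A$ on $[0,1]^{d+1}$, and $\theta^\star$ takes values in $[\frac14,\frac34]$.
\end{assumption}

\begin{assumption}
\label{asp:two}
For almost all $(x,z)$,
\[
A^{-1}|x-\theta^\star(z)|^\gamma\le\{2\eta(x,z)-1\}\,\sign(x-\theta^\star(z))\le A|x-\theta^\star(z)|^\gamma .
\]
\end{assumption}

The function $|\ell_\theta-\ell_\vartheta|$ is the indicator of the region $\Delta(\theta,\vartheta)$ between the graphs of $\theta$ and $\vartheta$, and $\ex(\theta)$ is the $P$-integral of $|2\eta-1|$ over $\Delta(\theta,\theta^\star)$. Hence
\begin{equation}
\label{eq:risk}
A^{-2}\|\theta-\theta^\star\|_{1+\gamma}^{1+\gamma}\le(1+\gamma)\ex(\theta)\le A^{2}\|\theta-\theta^\star\|_{1+\gamma}^{1+\gamma}.
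\end{equation}
The lower bounds need only a very simple family. Let $P_{\vartheta,\gamma}$, with expectation $\E_{\vartheta,\gamma}$, be the law under which $(X,Z)$ is uniform and
\begin{equation}
\label{eq:family}
\eta(x,z)=\tfrac12\{1+\sign(x-\vartheta(z))\,|x-\vartheta(z)|^\gamma\}.
\end{equation}
Here $\theta^\star=\vartheta$ and $A=1$. For constant $\vartheta$, this is the symmetric case of the example in Section~2.2 of \citet{sm2017}, shifted and restricted to the unit interval. For $\gamma=0$ the outcomes are noiseless.

For $\beta>0$, let $b$ be the largest integer less than $\beta$, and define
\[
\|f\|_{(\beta)}=\max\Bigl\{\max_{0\le l\le b}\sup_z\|D^lf(z)\|,\ \sup_{z\ne z'}\frac{\|D^bf(z)-D^bf(z')\|}{|z-z'|^{\beta-b}}\Bigr\}.
\]
We use the maximum norm on $\mathbb R^d$ and the induced norms for derivatives. With this convention the H\"older balls
\[
\HH(\beta,L)=\{\theta:\|\theta-\tfrac12\|_\infty\le\tfrac14,\ \|\theta-\tfrac12\|_{(\beta)}\le L\}
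\]
decrease as $\beta$ increases, by the mean value theorem. They are compact in the uniform norm.

\subsection{Benchmark rates}

Write $\rho=d/\beta$ and
\[
s(\beta,\gamma)=\frac{1+\gamma}{1+2\gamma+\rho}.
\]
Assumptions~\ref{asp:one}--\ref{asp:two} imply the margin condition with exponent $1+\gamma$. Under that condition, the minimax excess risk for H\"older boundaries is of order $n^{-s(\beta,\gamma)}$ \citep{mammen,tsybakov2004}. Theorem~2 of \citet{tvdg} attains $(n^{-1}\log^4n)^{s(\beta,\gamma)}$ without knowledge of $\beta$ or $\gamma$. These results serve only as benchmarks and are not used in our proofs.

The exponent $s(\beta,\gamma)$ decreases in $\gamma$ if $\beta>d$, increases if $\beta<d$, and equals $\frac12$ if $\beta=d$. By \eqref{eq:risk}, the rate of \citet{sm2017} for a constant MCID corresponds to excess risk $n^{-(1+\gamma)/(1+2\gamma)}$. We call this the \emph{scalar rate}.

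\section{Gibbs posteriors for the personalized MCID}
\label{S:gibbs}

\subsection{Motivation}
\label{SS:motivate}

A prior $\Pi$ is the law of any jointly measurable random function in $\Theta$. Real-valued functions are covered too, since truncation to $[0,1]$ almost surely leaves the loss unchanged. \emph{Throughout, $\Pi$ does not depend on $n$, and the learning rates $\omega_n>0$ are deterministic with $\bar\omega=\sup_n\omega_n<\infty$.} The Gibbs posterior is
\[
\Pi_n(d\theta)\propto e^{-\omega_nnR_n(\theta)}\,\Pi(d\theta).
\]
We say that it \emph{converges at rate $r_n$} under $P$ if $\E_P\Pi_n(\ex>a_nr_n)\to0$ for every $a_n\to\infty$.

It is natural to try a constant learning rate with a standard adaptive prior, that is, one for which
\begin{equation}
\label{eq:standard}
\sup_{\vartheta\in\HH(\beta,L)}\{-\log\Pi(\|\theta-\vartheta\|_\infty\le u)\}\le u^{-d/\beta+o(1)},\qquad u\to0,
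\end{equation}
for all $\beta\in(0,1]$ and $L>0$. An example is the random histogram with $M^d$ equal cells, a geometric prior on $M$, and independent uniform heights. All such priors fail, even when the MCID is constant and $\eta$ is linear.

\begin{proposition}
\label{prop:standard}
Suppose that $\omega_n$ is constant and \eqref{eq:standard} holds. Then, for every $\gamma>0$ and $t>0$, $\Pi_n$ does not converge at rate $n^{-t}$ under $P_{1/2,\gamma}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{proofs:lower}.
\end{proof}

The cause is overfitting, as in \citet{gl2007}. Moving a boundary up or down by $\eps$ in each of $J$ cells can remove about $(nJ\eps)^{1/2}$ errors by chance, while the cost in log prior mass is only about $J$. One could respond with a smaller learning rate or a more severe prior. The next result limits all such remedies at once.

\subsection{A lower bound for every prior}
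\label{SS:lower}

Fix $\beta>0$ and a largest index $g>0$; the range considered in \citet{sm2017} corresponds to $g=1$. The following condition, imposed at a smooth function $\theta_0$, asks that the posterior gain something from the extra smoothness.

\begin{assumption}
\label{asp:three}
There is a $t>s(\beta,g)$ such that $\Pi_n$ converges at rate $n^{-t}$ under $P_{\theta_0,\gamma'}$ for each $\gamma'\in(0,g]$.
\end{assumption}

No uniformity in $\gamma'$ is required. A posterior that retains the scalar rates at $\theta_0=\frac12$ satisfies the assumption there for every $\beta$, with $t=(1+g)/(1+2g)$.

\begin{theorem}
\label{thm:lower}
Let $\Pi$ be any fixed prior and $\omega_n$ any bounded deterministic sequence. Let $\gamma=0$ or, if $\omega_n$ is constant, let $\gamma$ be any number in $[0,g]$. Fix $L>0$ and a positive sequence $r_n=o(n^{-s(\beta,g)})$.
\begin{enumerate}
\item[(a)] If Assumption~\ref{asp:three} holds at $\theta_0=\frac12$, then
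\[
\limsup_{n\to\infty}\sup_{\vartheta\in\HH(\beta,L)}\E_{\vartheta,\gamma}\Pi_n(\ex>r_n)\ge\tfrac14 .
\]
\item[(b)] If Assumption~\ref{asp:three} holds at every infinitely differentiable $\theta_0\in\HH(\beta,L)$, with $t$ allowed to depend on $\theta_0$, then the set of $\vartheta$ for which $\Pi_n$ converges at rate $r_n$ under $P_{\vartheta,\gamma}$ is meagre in $(\HH(\beta,L),\|\cdot\|_\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{proofs:lower}.
\end{proof}

The rate in the conclusion involves the largest index $g$ in place of the true index $\gamma$. For $\beta>d$ and $\gamma<g$, it is polynomially slower than the minimax rate. By Baire's theorem, part~(b) supplies a dense set of fixed MCID functions at which the rate $r_n$ fails.

The proof bounds the expected logarithm of the posterior normalizing integral, restricted to a neighborhood of $\theta_0$, in two incompatible ways. Accuracy at rough functions forces the prior to supply many such functions. Under $P_{\theta_0,g}$, some of them fit the noise, and this makes the integral large. That alone is not a contradiction, because irregular functions even closer to $\theta_0$ might fit the noise better still. To exclude this, we raise the index from $0$ to $g$ in small steps. The integral is at most one in the noiseless case, and Assumption~\ref{asp:three} prevents it from growing much at any step.

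\subsection{Prior construction}
\label{SS:prior}

To suppress overfitting in a family with entropy integral $D$, one wants to charge it about $D\sqrt n$ errors, in the spirit of the square root penalty of \citet{tvdg}. A fixed prior weight cannot grow with $n$. However, a function that is deliberately wrong on a set of volume $a$ incurs about $na$ extra errors. If it also pays $D^2/a$ in log prior mass, and all dyadic values of $a$ are offered, then the effective charge is of order
\[
\min_{a>0}(na+D^2/a)=2D\sqrt n .
\]
The construction below makes this precise.

Let $N(\delta,\FF)$ be the largest size of a subset of $\FF$ whose members are more than $\delta$ apart in uniform norm. Consider quadruples $k=(i,j,q,L)$ of positive integers with $i_0\le j\le i$, where $i_0=\lfloor i/(1+g)\rfloor$. Put $|k|=i+j+q+L$ and
\[
D_k(\FF)=\sum_{l=i_0}^j\bigl[2^{-l}\{\log N(2^{-l},\FF)+|k|\}\bigr]^{1/2}.
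\]
Let $\FF_k$ be the union of those balls $\HH(\beta,L)$, $\beta>0$, for which $D_k(\HH(\beta,L))^2\le2^{q-i}$, and discard $k$ if there are none. The balls are nested, so every finite subset of $\FF_k$ lies in one of them. It follows that
\begin{equation}
\label{eq:budget}
D_k(\FF_k)^2\le2^{q-i}.
\end{equation}
Choose a largest $2^{-j}$-separated subset $\NN_k$ of $\FF_k$. For $\theta\in\FF_k$, define the \emph{handicapped} function
\[
\theta^\flat(z)=\begin{cases}1,&z_1\le2^{-i},\\ \theta(z),&z_1>2^{-i}.\end{cases}
\]
Let $\Lambda_k$ be the law of $\theta^\flat$ when $\theta$ is uniform on $\NN_k$. Let $\Lambda_0$ be the law of a constant function with value uniform on $[0,1]$. Our prior is
\begin{equation}
\label{eq:prior}
\Pi\propto\Lambda_0+\sum_k\exp(-|k|-C_02^q)\,\Lambda_k,
\end{equation}
where $C_0=C_0(A,g)$ is the constant in Lemma~\ref{lem:handicap}. The right-hand side has total mass between 1 and 2. The prior depends only on $d$, $g$ and $A$.

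\subsection{Posterior convergence rates}
\label{SS:rates}

\begin{theorem}
\label{thm:upper}
Use the prior \eqref{eq:prior} and $\omega_n=1$. For all $\beta,L>0$ and $\gamma\in[0,g]$, uniformly over $P$ satisfying Assumptions~\ref{asp:one}--\ref{asp:two} with $\theta^\star\in\HH(\beta,L)$,
\[
\E_P\int\ex\,d\Pi_n\lesssim
\begin{cases}
n^{-s(\beta,\gamma)},&\beta<d,\\
n^{-1/2}\log n,&\beta=d,\\
n^{-s(\beta,g)},&\beta>d.
\end{cases}
\]
If $\theta^\star$ is constant, the bound improves to $n^{-(1+\gamma)/(1+2\gamma)}$ for $\gamma>0$ and to $n^{-1}\log n$ for $\gamma=0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proofs:upper}.
\end{proof}

This posterior satisfies Assumption~\ref{asp:three} at every infinitely differentiable $\theta_0\in\HH(\beta,L)$, as one sees by applying the theorem with smoothness larger than $\max(\beta,d)$. So, for $\beta>d$, the rate in both parts of Theorem~\ref{thm:lower} is exact, with no logarithmic gap. At $\gamma=g$, for example when $g=1$ and $\eta$ crosses $\frac12$ with positive slope, the posterior attains the minimax rate for all $\beta\ne d$ simultaneously.

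\begin{corollary}
\label{crl:threshold}
Fix $\beta,L,g>0$. There exist a fixed prior and bounded deterministic learning rates such that, for every $\gamma\in[0,g]$,
\[
\E_{1/2,\gamma}\int\ex\,d\Pi_n\le n^{-\frac{1+\gamma}{1+2\gamma}+o(1)}
\quad\text{and}\quad
\sup_{\vartheta\in\HH(\beta,L)}\E_{\vartheta,\gamma}\int\ex\,d\Pi_n\le n^{-s(\beta,\gamma)+o(1)}
\]
if and only if $\beta\le d$.
\end{corollary}

\begin{proof}
See Appendix~\ref{proofs:upper}.
\end{proof}

\subsection{On vanishing learning rates}

\citet{sm2017} also consider vanishing learning rates, and report good calibration with $\omega_n\asymp n^{-1/4}$. Theorem~\ref{thm:lower} covers every such sequence, however irregular, but for non-constant sequences it is proved only at $\gamma=0$. This suffices for Corollary~\ref{crl:threshold}.

It also settles the worst-case rate for $\beta>d$ when, as in their paper, only a lower bound on the growth of $\eta$ is assumed. Indeed, the noiseless laws satisfy the first inequality of Assumption~\ref{asp:two} for every $\gamma$, and the proof of the bound $n^{-s(\beta,g)}$ in Theorem~\ref{thm:upper} does not use the second inequality. Over these one-sided classes, and subject to Assumption~\ref{asp:three}, no vanishing deterministic sequence improves on $\omega_n=1$ with the prior \eqref{eq:prior}.

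\section{Examples}
\label{S:examples}

Take one covariate and $g=1$. Table~\ref{tab:exponents} compares the minimax exponent with the exponent $\min\{s(\beta,\gamma),s(\beta,1)\}$ of Theorem~\ref{thm:upper}. Wherever they differ, Theorem~\ref{thm:lower} shows that no fixed prior with a constant learning rate does better while retaining the scalar rates. For instance, a twice differentiable MCID can be learned from noiseless outcomes at rate $n^{-2/3}$, whereas such a posterior is limited to $n^{-4/7}$.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
Smoothness & $\gamma=0$ & $\gamma=1/2$ & $\gamma=1$\\
\hline
$\beta=1/2$ & $1/3$ ($1/3$) & $3/8$ ($3/8$) & $2/5$ ($2/5$)\\
$\beta=1$ & $1/2$ ($1/2$) & $1/2$ ($1/2$) & $1/2$ ($1/2$)\\
$\beta=2$ & $2/3$ ($4/7$) & $3/5$ ($4/7$) & $4/7$ ($4/7$)\\
$\beta=4$ & $4/5$ ($8/13$) & $2/3$ ($8/13$) & $8/13$ ($8/13$)\\
$\beta\to\infty$ & $1$ ($2/3$) & $3/4$ ($2/3$) & $2/3$ ($2/3$)\\
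\hline
\end{tabular}
\caption{Minimax exponent (and Gibbs posterior exponent) of the excess risk, $d=g=1$.}
\label{tab:exponents}
\end{table}

The loss grows with the range of indices. Suppose that a posterior retains the scalar rates for every $\gamma<\infty$. Since $s(\beta,g)\to\frac12$ as $g\to\infty$, Theorem~\ref{thm:lower}(a) rules out every uniform rate $n^{-t}$ with $t>\frac12$, on any H\"older ball, even for noiseless outcomes.

\section{Conclusion}
\label{S:discuss}

For fixed priors and bounded deterministic learning rates, the adaptation of the scalar Gibbs posterior extends to the personalized MCID, up to subpolynomial factors, exactly when $\beta\le d$. For smoother functions, a posterior that adapts to smoothness pays for the hardest index that it is meant to handle. The prior \eqref{eq:prior} shows that this is the whole price. It is a theoretical construction, and we make no claim that it is easy to compute with.

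The lower bound concerns the posterior distribution, and not estimators obtained by further processing it. It does not cover priors that change with $n$, unbounded learning rates, or learning rates chosen from the data, as in \citet{catoni}, \citet{grunwald2012} and \citet{sm2019}. In the scalar MCID problem, data-driven scaling was introduced to calibrate credible intervals. In the personalized problem with $\beta>d$, some departure of this kind is needed just to obtain the adaptive rates. Whether bootstrap calibration provides them remains open.

\appendix
\section{Technical details and proofs}

\subsection{Preliminary results}

Let $|f|\le1$, and let $\xi(f)$ be the sum of $Pf-f(T_i)$ over $m$ independent observations. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}
\label{eq:mgf}
\E_Pe^{\pm\lambda\xi(f)}\le\exp(m\lambda^2Pf^2),\qquad0<\lambda\le1.
\end{equation}
For a set $B$ with $\Pi(B)>0$, a reference function $\vartheta$, and $0<\omega\le\bar\omega$, define
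\[
F_m(B)=F_m(B;\vartheta,\omega)=\log\int_B\exp\Bigl\{-\omega\sum_{i=1}^m(\ell_\theta-\ell_\vartheta)(T_i)\Bigr\}\,\Pi(d\theta).
\]
This increases with $B$, and $F_0(B)=\log\Pi(B)$. The next lemma controls $F_m$ without any complexity condition on $B$. It uses two standard tools: Lindeberg's replacement method, which \citet{chatterjee} applied to free energies of spin glasses, and the Efron--Stein inequality \citep[Theorem~3.1]{blm}. The latter says that a square-integrable function $F$ of independent variables has variance at most $\sum_i\E(F-F^{(i)})^2$, for any square-integrable $F^{(i)}$ not depending on the $i$th variable.

\begin{lemma}
\label{lem:free}
Let $(X,Z)$ be uniform under both $P$ and $Q$, and let $B,B'$ have positive prior mass. The following hold with $C$ depending only on $\bar\omega$.
\begin{enumerate}
\item[(a)] For $m'\ge m\ge0$, $\ \E_PF_{m'}(B)\ge\E_PF_m(B)-\omega(m'-m)\sup_{\theta\in B}P(\ell_\theta-\ell_\vartheta)$.
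\item[(b)] $|\E_PF_m(B)-\E_QF_m(B)|\le C\omega m\sup_{\theta\in B}\int_{\Delta(\theta,\vartheta)}|\eta_P-\eta_Q|\,dx\,dz$.
\item[(c)] Suppose that $\|\theta-\vartheta\|_1\le\delta$ on $B\cup B'$, and that the posterior based on $m$ observations and learning rate $\omega$ gives $B$ expected mass at least $\frac34$ under $P$. Then
\[
\E_PF_m(B')\le\E_PF_m(B)+\log2+C\omega(m\delta)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_\theta=\ell_\theta-\ell_\vartheta$. Let $F^{(i)}$ be $F_m(B)$ computed without $T_i$, and let $\nu$ be the corresponding posterior conditioned on $B$. Then $\nu$ is independent of $T_i$, and
\[
F_m(B)-F^{(i)}=\psi(T_i),\qquad\psi(T)=\log\int e^{-\omega f_\theta(T)}\,\nu(d\theta).
\]
Jensen's inequality and $\log u\le u-1$ give
\[
-\omega\int f_\theta\,d\nu\le\psi\le(e^\omega-1)\int|f_\theta|\,d\nu .
\]
The left inequality, applied to each added observation, proves (a). Both together give $|\psi|\le\omega e^{\bar\omega}\int|f_\theta|\,d\nu$. Changing the law of $T_i$ from $P$ to $Q$ therefore changes the expectation of $F_m(B)$ by at most $\omega e^{\bar\omega}\sup_B\int|f_\theta|\,d|P-Q|$. Changing the $m$ laws in turn proves (b).

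For (c), we have $\E_P\psi(T_i)^2\le\omega^2e^{2\bar\omega}\delta$. By Efron--Stein, $F_m(B)$ and $F_m(B')$ each have variance at most $\omega^2e^{2\bar\omega}m\delta$. By Markov's inequality, the posterior mass of $B$ is at least $\frac12$ with probability at least $\frac12$. On that event $V=F_m(B')-F_m(B)\le\log2$. Chebyshev's inequality now gives $\E_PV\le\log2+(2\,\mathrm{Var}\,V)^{1/2}$.
\end{proof}

\subsection{Proofs from Sections~\ref{SS:motivate} and \ref{SS:lower}}
\label{proofs:lower}

Fix $\beta,L,g>0$, write $s=s(\beta,g)$, and set
\[
\eps_n=n^{-1/(1+2g+\rho)},\qquad e_n=\eps_n^{1+g}=n^{-s},\qquad w_n=\omega_nne_n .
\]
We will use the relations
\begin{equation}
\label{eq:scales}
ne_n=\eps_n^{-g-\rho}=(n\eps_n^{1-\rho})^{1/2},\qquad(n\eps_n)^{1/2}=o(ne_n).
\end{equation}
Fix $\theta_0$ satisfying both inequalities in the definition of $\HH(\beta,L)$ strictly. Put
\[
U_n=\{\theta:\|\theta-\theta_0\|_1\le\eps_n\},\qquad\Phi_n=\E_{\theta_0,g}F_n(U_n;\theta_0,\omega_n).
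\]
We first bound $\Phi_n$ from above.

\begin{lemma}
\label{lem:ladder}
Let $K\ge1$ be an integer, $\gamma_k=kg/K$, and $t>s(1+g/K)$. If $\Pi_n$ converges at rate $n^{-t}$ under $P_{\theta_0,\gamma_k}$ for $k=1,\ldots,K$, then $\Phi_n\le K\log2+o(w_n)$.
\end{lemma}

\begin{proof}
Use reference $\theta_0$ and learning rate $\omega_n$, and abbreviate $\E_{\theta_0,\gamma_k}$ to $\E_k$. Choose $t'$ with $s(1+g/K)<t'<t$, and let
\[
B_k=\{\theta:\|\theta-\theta_0\|_{1+\gamma_k}^{1+\gamma_k}\le n^{-t'}\}\subseteq U_n .
\]
By hypothesis $\E_k\Pi_n(B_k)\to1$. Lemma~\ref{lem:free}(c) and \eqref{eq:scales} give
\[
\E_kF_n(U_n)\le\E_kF_n(B_k)+\log2+o(w_n).
\]
The functions \eqref{eq:family} with indices $\gamma_k$ and $\gamma_{k-1}$ differ by at most $|x-\theta_0(z)|^{\gamma_{k-1}}$. For $\theta\in B_k$, the integral of this quantity over $\Delta(\theta,\theta_0)$ is at most
\[
\|\theta-\theta_0\|_{1+\gamma_{k-1}}^{1+\gamma_{k-1}}\le n^{-t'(1+\gamma_{k-1})/(1+\gamma_k)}\le n^{-t'/(1+g/K)}=o(e_n).
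\]
So Lemma~\ref{lem:free}(b) and $B_k\subseteq U_n$ yield
\[
\E_kF_n(U_n)\le\E_{k-1}F_n(U_n)+\log2+o(w_n).
\]
Under $P_{\theta_0,0}$ we have $\ell_{\theta_0}=0$ almost surely, so $\E_0F_n(U_n)\le0$. Summing over $k$ completes the proof.
\end{proof}

For the lower bound on $\Phi_n$ we use the usual hypercube of perturbations. Let $\varphi$ be infinitely differentiable and supported in $(0,1)^d$, with $0\le\varphi\le1$ and $v=\int\varphi>0$. Set $M=\lceil\eps_n^{-1/\beta}\rceil$ and $J=M^d$, so that $\eps_n^{-\rho}\le J\le2^d\eps_n^{-\rho}$. For $j\in\{0,\ldots,M-1\}^d$ put $\varphi_j(z)=\varphi(Mz-j)$, and define
\[
\vartheta_\sigma=\theta_0+h\sum_j\sigma_j\varphi_j,\qquad\sigma\in\{-1,1\}^J,\quad h=\kappa\eps_n .
\]
The $l$th derivative of the perturbation is $O(hM^l)$, so its $\|\cdot\|_{(\beta)}$ norm is $O(hM^\beta)=O(\kappa)$. Fix $\kappa\in(0,\frac12)$ so small that all $\vartheta_\sigma$ belong to $\HH(\beta,L)$ and
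\begin{equation}
\label{eq:kappa}
\kappa^{1+g}<\tfrac14(v\kappa)^{1/2}.
\end{equation}
Given $\zeta_n\to0$, let $C_\sigma=\{\theta:\|\theta-\vartheta_\sigma\|_{1+g}\le\zeta_n\eps_n\}$. Uniformly in $\sigma$ and $\theta\in C_\sigma$,
\begin{equation}
\label{eq:drift}
\int_{\Delta(\theta,\vartheta_\sigma)}|x-\theta_0(z)|^g\,dx\,dz\le\int|\theta-\vartheta_\sigma|\,(|\theta-\vartheta_\sigma|+\eps_n)^g\,dz=o(e_n).
\end{equation}
Call the prior \emph{thick} if, for some $\zeta_n\to0$ and along some sequence of even $n$,
\begin{equation}
\label{eq:thick}
w_n\to\infty\quad\text{and}\quad\min_\sigma\E_{\theta_0,g}F_{n/2}(C_\sigma;\vartheta_\sigma,\omega_n)\ge-o(w_n).
\end{equation}
By \eqref{eq:drift} and Lemma~\ref{lem:free}(a) with $m=0$, a sufficient condition is that, along such a sequence,
\begin{equation}
\label{eq:mass}
w_n\to\infty\quad\text{and}\quad\min_\sigma\log\Pi(C_\sigma)\ge-o(w_n).
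\end{equation}

\begin{lemma}
\label{lem:overfit}
If the prior is thick, then $\liminf\Phi_n/w_n>0$ along the sequence in \eqref{eq:thick}.
\end{lemma}

\begin{proof}
Work under $P=P_{\theta_0,g}$, with $\omega=\omega_n$ and $m=n/2$. Let $\nu_\sigma$ be the posterior from the first $m$ observations, with learning rate $\omega$, conditioned on $C_\sigma$. Put
\[
\xi(f)=\sum_{i=m+1}^n\{Pf-f(T_i)\},\qquad G_\sigma=\xi(\ell_{\vartheta_\sigma}-\ell_{\theta_0}),\qquad u_\sigma=\int(\ell_\theta-\ell_{\vartheta_\sigma})\,\nu_\sigma(d\theta).
\]
For large $n$ we have $C_\sigma\subseteq U_n$. Jensen's inequality then gives, for every $\sigma$,
\begin{equation}
\label{eq:split}
F_n(U_n;\theta_0,\omega)\ge F_m(C_\sigma;\theta_0,\omega)+\omega\Bigl\{G_\sigma+\xi(u_\sigma)-m\int\ex\,d\nu_\sigma\Bigr\}.
\end{equation}
Let $\hat\sigma$ maximize $G_\sigma$, with ties broken in a fixed order. We evaluate \eqref{eq:split} at $\hat\sigma$ and bound the expectation of each term.

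First, $\ex\le(\kappa+\zeta_n)^{1+g}e_n$ on $C_\sigma$, by \eqref{eq:risk}. Also,
\[
\E F_m(C_\sigma;\theta_0,\omega)=\E F_m(C_\sigma;\vartheta_\sigma,\omega)-\omega m\ex(\vartheta_\sigma).
\]
Since $\hat\sigma$ is independent of the first $m$ observations, \eqref{eq:thick} shows that the first and last terms on the right of \eqref{eq:split} together contribute at least $-\{\kappa^{1+g}+o(1)\}w_n$.

Second, $|u_\sigma|\le1$ and $Pu_\sigma^2\le\zeta_n\eps_n$. Condition on the first $m$ observations and apply \eqref{eq:mgf} to these $2^J$ functions. By Jensen's inequality and \eqref{eq:scales},
\[
\E\max_\sigma\{-\xi(u_\sigma)\}\le\inf_{0<\lambda\le1}\Bigl(\frac{J\log2}{\lambda}+\lambda m\zeta_n\eps_n\Bigr)\lesssim(n\zeta_n\eps_nJ)^{1/2}+J=o(ne_n).
\]

Third, the bumps have disjoint supports, so $G_\sigma=\sum_j\xi(\ell_{\theta_0+\sigma_jh\varphi_j}-\ell_{\theta_0})$. Maximizing coordinate by coordinate, and using that each term has mean zero, gives
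\[
\E G_{\hat\sigma}=\tfrac12\sum_j\E|S_j|,\qquad S_j=\xi(\ell_{\theta_0+h\varphi_j}-\ell_{\theta_0-h\varphi_j}).
\]
The function inside $S_j$ is $y$ times the indicator of a region symmetric in $x$ about $\theta_0(z)$. It has mean zero, and is nonzero with probability $p=2hv/J$. We have $mp\asymp\eps_n^{-2g}\to\infty$, so $\E S_j^2=mp$ and eventually $\E S_j^4\le mp+3(mp)^2\le4(mp)^2$. By H\"older's inequality,
\[
\E|S_j|\ge(\E S_j^2)^{3/2}(\E S_j^4)^{-1/2}\ge\tfrac12(mp)^{1/2}.
\]
Therefore $\E G_{\hat\sigma}\ge\frac14(nhvJ)^{1/2}\ge\frac14(v\kappa)^{1/2}ne_n$.

Altogether, $\Phi_n/w_n\ge\frac14(v\kappa)^{1/2}-\kappa^{1+g}-o(1)$, and \eqref{eq:kappa} gives the claim.
\end{proof}

The next lemma shows that accuracy on the hypercubes forces thickness. This is where we use that the same prior serves all sample sizes.

\begin{lemma}
\label{lem:thick}
Let $\gamma=0$, or let $\omega_n$ be constant and $\gamma\in[0,g]$. Let $\tau_n\to0$ and
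\[
B_n(\vartheta)=\{\theta:\|\theta-\vartheta\|_{1+\gamma}^{1+\gamma}\le\tau_ne_n\}.
\]
Suppose that $\E_{\vartheta,\gamma}\Pi_n(B_n(\vartheta))\ge\frac34$ for all $n\ge n_0$ and all $\vartheta$ in a uniform-norm neighborhood $V$ of $\theta_0$ in $\HH(\beta,L)$. Then the prior is thick.
\end{lemma}

\begin{proof}
We may assume that $n_0$ is a power of two and that $\tau_n\le1$ for $n\ge n_0$. All sample sizes below are powers of two, all estimates are uniform in $\vartheta\in V$, and the reference function is $\vartheta$. For large $n$, $V$ contains every $\vartheta_\sigma$. Since $|\theta-\vartheta|\le1$ and $\gamma\le g$,
\[
\|\theta-\vartheta\|_1\le\|\theta-\vartheta\|_{1+g}\le\tau_n^{1/(1+g)}\eps_n,\qquad\theta\in B_n(\vartheta).
\]
We can thus choose $\zeta_n\to0$ so that $C_\sigma$ contains both $B_n(\vartheta_\sigma)$ and $B_{n/2}(\vartheta_\sigma)$.

Put $\phi_n(\vartheta)=\E_{\vartheta,\gamma}F_n(B_n(\vartheta);\vartheta,\omega_n)$. Because $F_{n_0}(\Theta)\ge-\bar\omega n_0$, Lemma~\ref{lem:free}(c) with $B'=\Theta$ and $\delta=1$ shows that $\phi_{n_0}$ is bounded below on $V$. The same lemma with $B'=B_n(\vartheta)$ and $\delta=\eps_n$, together with \eqref{eq:scales}, gives
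\begin{equation}
\label{eq:double}
\phi_{2n}(\vartheta)\ge\E_{\vartheta,\gamma}F_{2n}(B_n(\vartheta);\vartheta,\omega_{2n})-\log2-o(w_{2n}).
\end{equation}

\emph{Case 1: $\omega_n$ is constant.} Here $w_n$ is a multiple of $n^{1-s}$, with $s<1$. We have $\ex\le\tau_ne_n$ on $B_n(\vartheta)$, so \eqref{eq:double} and Lemma~\ref{lem:free}(a) give $\phi_{2n}\ge\phi_n-o(w_n)$. Since $w_n$ grows geometrically along powers of two, summation yields $\phi_n\ge-o(w_n)$.

Now take $\vartheta=\vartheta_\sigma$. The functions $\eta$ under $P_{\vartheta,\gamma}$ and $P_{\theta_0,g}$ differ by at most $|x-\vartheta(z)|^\gamma+|x-\theta_0(z)|^g$. For $\theta\in B_{n/2}(\vartheta)$, the integral of this sum over $\Delta(\theta,\vartheta)$ is $o(e_n)$, by the definition of $B_{n/2}$ and \eqref{eq:drift}. Lemma~\ref{lem:free}(b) gives
\[
\E_{\theta_0,g}F_{n/2}(C_\sigma)\ge\E_{\theta_0,g}F_{n/2}(B_{n/2}(\vartheta))\ge\phi_{n/2}(\vartheta)-o(w_n)\ge-o(w_n),
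\]
which is \eqref{eq:thick}.

\emph{Case 2: $\gamma=0$.} Put $\pi_n(\vartheta)=\log\Pi(B_n(\vartheta))$. Since $\ell_\vartheta=0$ almost surely under $P_{\vartheta,0}$, we have $\pi_n\ge\phi_n$. Combining \eqref{eq:double} with Lemma~\ref{lem:free}(a) for $m=0$ gives $\pi_{2n}\ge\pi_n-\log2-o(w_{2n})$. Hence there are a constant $C$ and a nonnegative sequence $t_l\to0$ such that, for large $k$,
\begin{equation}
\label{eq:chain}
\sup_{\vartheta\in V}\{-\pi_{2^k}(\vartheta)\}\le Ck+\sum_{l\le k}t_lw_{2^l}.
\end{equation}
For $J\ge8$, the Varshamov--Gilbert bound \citep[Lemma~2.9]{tsybakov2009} provides at least $2^{J/8}$ sign vectors at mutual Hamming distance at least $J/8$. The corresponding $\vartheta_\sigma$ are at least $hv/4$ apart in $L_1$, so their balls $B_n(\vartheta_\sigma)$ are eventually disjoint. One of these has prior mass at most $2^{-J/8}$. Thus the left side of \eqref{eq:chain} is at least a constant times $2^{2ck}$, where $2c=\rho/(1+2g+\rho)>0$.

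It follows that $2^{-ck}w_{2^k}$ is unbounded. Restrict attention to the infinitely many $k$ at which this sequence reaches a new maximum. For those $k$ we have $w_{2^l}\le2^{-c(k-l)}w_{2^k}$ for all $l\le k$, and eventually $w_{2^k}\ge2^{ck}$. The right side of \eqref{eq:chain} is then at most
\[
Ck+w_{2^k}\sum_{l\le k}t_l2^{-c(k-l)}=o(w_{2^k}).
\]
This proves \eqref{eq:mass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that Assumption~\ref{asp:three} holds at $\theta_0$. Lemma~\ref{lem:ladder} applies with $K$ large, so by Lemma~\ref{lem:overfit} the prior is not thick. Consequently the accuracy hypothesis of Lemma~\ref{lem:thick} fails for every $\tau_n\to0$, every $n_0$ and every neighborhood $V$ of $\theta_0$. Taking $\theta_0=\frac12$, $V=\HH(\beta,L)$ and $\tau_ne_n=(1+\gamma)r_n$ proves (a).

For (b), choose $a_n\to\infty$ with $a_nr_n=o(e_n)$, and put $\tau_ne_n=(1+\gamma)a_nr_n$. Every $\vartheta$ at which the rate $r_n$ holds lies in one of the countably many sets
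\[
\mathscr G_{n_0}=\{\vartheta\in\HH(\beta,L):\E_{\vartheta,\gamma}\Pi_n(B_n(\vartheta)^c)\le\tfrac14\text{ for all }n\ge n_0\}.
\]
These sets are closed. Indeed, $\vartheta\mapsto P_{\vartheta,\gamma}^n$ is continuous in total variation, and $\vartheta\mapsto1\{\theta\notin B_n(\vartheta)\}$ is lower semicontinuous. By Fatou's lemma, the expectation above is lower semicontinuous in $\vartheta$.

The infinitely differentiable functions that satisfy both defining inequalities strictly are dense in $\HH(\beta,L)$. To approximate a given member, contract its argument slightly toward the center of the cube, mollify, and shrink the result toward $\frac12$. The first two operations do not increase either norm, and the third makes both inequalities strict. By the first paragraph, none of these functions is an interior point of $\mathscr G_{n_0}$. So each $\mathscr G_{n_0}$ is nowhere dense.
\end{proof}

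\begin{proof}[Proof of Proposition~\ref{prop:standard}]
Suppose that the rate $n^{-t}$ holds. Take $g=\gamma$, $\theta_0=\frac12$, $L=1$, and $\beta\le1$ so small that $(1+g)s(\beta,g)<t$. Lemma~\ref{lem:ladder} with $K=1$ gives $\Phi_n\le o(w_n)$. With $\zeta_n=1/\log n$, condition \eqref{eq:standard} gives $-\log\Pi(C_\sigma)\le\eps_n^{-\rho+o(1)}$ uniformly in $\sigma$, which is $o(w_n)$ by \eqref{eq:scales}. So \eqref{eq:mass} holds, and Lemma~\ref{lem:overfit} yields a contradiction.
\end{proof}

\subsection{Proofs from Section~\ref{SS:rates}}
\label{proofs:upper}

Now put $f_\theta=\ell_\theta-\ell_{\theta^\star}$, $\xi(f)=n(P-\PP_n)f$, and
\[
W(\theta)=\xi(f_\theta)-\tfrac12n\ex(\theta),\qquad W_k=\max_{\theta\in\NN_k}W(\theta^\flat),\qquad W_0=\sup_{t\in[0,1]}W(t),
\]
where $t$ denotes a constant function. The next two lemmas use only Assumption~\ref{asp:one} and the first inequality of Assumption~\ref{asp:two}, with $\gamma\le g$. The first is a chaining bound that does not depend on the sample size.

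\begin{lemma}
\label{lem:handicap}
There is a constant $C_0=C_0(A,g)$ such that $\E_P(W_k-C_02^q)^+\le C_0e^{-|k|}$ for all $n$ and $k$.
\end{lemma}

\begin{proof}
Write $a=2^{-i}$, $H_l=\log N(2^{-l},\FF_k)+|k|$ and $D=D_k(\FF_k)$. For $i_0\le l\le j$, take a largest $2^{-l}$-separated subset of $\FF_k$, using $\NN_k$ at level $j$. Each is a $2^{-l}$-net. Assign to each point at level $l>i_0$ a parent at level $l-1$ within distance $2^{1-l}$. Every $\theta=\theta_j\in\NN_k$ then has ancestors $\theta_l$, and
\[
f_{\theta^\flat}=\sum_{l=i_0}^jf^{(l)},\qquad f^{(i_0)}=f_{\theta_{i_0}^\flat},\qquad f^{(l)}=\ell_{\theta_l^\flat}-\ell_{\theta_{l-1}^\flat}\quad(l>i_0).
\]
There are at most $e^{H_l}$ possible functions $f^{(l)}$, each bounded by one.

Since $\theta^\star\le\frac34$, the handicap and \eqref{eq:risk} give $\ex(\theta^\flat)\ge ca$, with $c=c(A,g)>0$. Using \eqref{eq:risk} again, together with $\ex\le1$ and $a^{1/(1+g)}\le2^{-i_0}$,
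\[
P|f_{\theta^\flat}|\lesssim\ex(\theta^\flat)^{1/(1+g)}\lesssim a^{-g/(1+g)}\ex(\theta^\flat)\le2^{-i_0}\ex(\theta^\flat)/a .
\]
Handicapping does not increase uniform distances. So $P|f^{(l)}|\le2A2^{-l}$ for $l>i_0$, and $P|f^{(i_0)}|\le P|f_{\theta^\flat}|+2A2^{-i_0}$. Hence, for some $C_1=C_1(A,g)\ge1$,
\[
P(f^{(l)})^2\le C_12^{-l}\ex(\theta^\flat)/a,\qquad i_0\le l\le j .
\]
Choose
\[
\lambda_l=\frac{a2^l}{2C_1}\cdot\frac{(2^{-l}H_l)^{1/2}}{D},
\]
which is at most one because $l\le i$. By the definition of $D$ and \eqref{eq:budget},
\[
\sum_l\lambda_lP(f^{(l)})^2\le\tfrac12\ex(\theta^\flat),\qquad\sum_l\frac{H_l}{\lambda_l}=\frac{2C_1D^2}{a}\le2C_12^q .
\]
Let $u\ge0$. By \eqref{eq:mgf}, Markov's inequality and a union bound,
\[
\xi(f^{(l)})\le n\lambda_lP(f^{(l)})^2+(3+u)H_l/\lambda_l
\]
for all levels and all functions, except with probability at most $\sum_le^{-(2+u)H_l}\le|k|e^{-2|k|-u}$. Off this exceptional event, summing over $l$ gives $W_k\le2C_1(3+u)2^q$. Integrating over $u$,
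\[
\E_P(W_k-6C_12^q)^+\le2C_12^q|k|e^{-2|k|}\le4C_1e^{-|k|},
\]
since $x(2/e)^x\le2$. Take $C_0=6C_1$.
\end{proof}

\begin{lemma}
\label{lem:constants}
$\E_PW_0^+\lesssim b_n$, where $b_n=n^{\gamma/(1+2\gamma)}$ for $\gamma>0$ and $b_n=\log n$ for $\gamma=0$.
\end{lemma}

\begin{proof}
If it is not empty, $I_\delta=\{t\in[0,1]:\|t-\theta^\star\|_1\le\delta\}$ is a closed interval of length at most $2\delta$. With $t_0$ its left endpoint, $f_t=f_{t_0}+y1\{t_0\le x<t\}$ on $I_\delta$, and $\E_P\xi(f_{t_0})^2\le An\delta$. After symmetrization, the process for the second term consists of partial sums of independent signs, one for each observation with $X\in I_\delta$. Doob's $L_2$ inequality therefore gives
\[
\E_P\sup_{t\in I_\delta}\xi(f_t)^2\lesssim n\delta .
\]
Put $\delta_l=2^ln^{-1/(1+2\gamma)}$. On $I_{\delta_l}\setminus I_{\delta_{l-1}}$ we have $\ex(t)\gtrsim\delta_l^{1+\gamma}$. Applying $(x-y)^+\le x^2/(4y)$ on each of these shells gives
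\[
\E_PW_0^+\lesssim(n\delta_0)^{1/2}+\sum_{l\ge1:\,\delta_{l-1}\le1}\delta_l^{-\gamma}\lesssim b_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
From \eqref{eq:prior},
\[
\log\int e^W\,d\Pi\le\log2+W_0^++\sum_k(W_k-C_02^q)^+,
\]
and the right side has expectation $O(b_n)$ by Lemmas~\ref{lem:handicap}--\ref{lem:constants}. By Jensen's inequality,
\[
\frac n2\int\ex\,d\Pi_n\le\log\int e^{n\ex/2}\,d\Pi_n=\log\int e^W\,d\Pi-\log\int e^{-n\PP_nf_\theta}\,\Pi(d\theta).
\]
Restrict the last integral to a set $B$ and apply Jensen's inequality once more. This gives
\begin{equation}
\label{eq:oracle}
\E_P\int\ex\,d\Pi_n\lesssim\sup_B\ex+\frac{b_n-\log\Pi(B)}{n}.
\end{equation}
If $\theta^\star$ is constant, let $B$ consist of the constants within $n^{-1/(1+2\gamma)}$ of it. Then $-\log\Pi(B)\lesssim\log n$, and \eqref{eq:risk} gives the stated rate.

Now let $\theta^\star\in\HH(\beta,L)$, with $L$ rounded up to an integer, and let $r_n$ be the claimed rate. Note that $b_n/n\lesssim r_n$. Choose $i$ with $a=2^{-i}\asymp r_n$. Take $j=i$ if $\rho\le1$, and $j=\lfloor i/(1+\gamma)\rfloor$ if $\rho>1$. The entropy of the H\"older ball satisfies $\log N(\delta,\HH(\beta,L))\le C(\beta,L,d)\delta^{-\rho}$ \citep[Theorem~2.7.1]{vw}. Consequently,
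\[
\Bigl[\sum_{l=i_0}^j\{2^{-l}\log N(2^{-l},\HH(\beta,L))\}^{1/2}\Bigr]^2\lesssim
\begin{cases}
a^{(1-\rho)/(1+\gamma)},&\rho>1,\\
i^2,&\rho=1,\\
a^{(1-\rho)/(1+g)},&\rho<1.
\end{cases}
\]
In each case the right side is of order $na^2$. Let $q$ be the smallest integer with $2^q\ge C_2na$. Then $|k|=O(\log n)$, and the contribution of $|k|$ to $D_k^2$ is of order $|k|2^{-i_0}=o(na^2)$. For a large constant $C_2$ and all large $n$, it follows that $D_k(\HH(\beta,L))^2\le2^{q-i}$, so $\HH(\beta,L)\subseteq\FF_k$.

Choose $\theta\in\NN_k$ with $\|\theta-\theta^\star\|_\infty\le2^{-j}$. If $\rho\le1$, Assumption~\ref{asp:one} alone gives $\ex(\theta^\flat)\le2Aa$. If $\rho>1$, then \eqref{eq:risk} gives $\ex(\theta^\flat)\lesssim a+2^{-j(1+\gamma)}\lesssim a$. By \eqref{eq:budget},
\[
\log|\NN_k|+|k|\le2^jD_k(\FF_k)^2\le2^q,
\]
so $-\log\Pi(\{\theta^\flat\})\le\log2+(C_0+1)2^q\lesssim na$. Taking $B=\{\theta^\flat\}$ in \eqref{eq:oracle} completes the proof.
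\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:threshold}]
For $\beta\le d$, apply Theorem~\ref{thm:upper} with $A=1$. For $\beta>d$, the first requirement and Markov's inequality imply Assumption~\ref{asp:three} at $\theta_0=\frac12$. The second requirement, at $\gamma=0$, then contradicts Theorem~\ref{thm:lower}(a) with $r_n=n^{-u}$, for any $u$ with $s(\beta,g)<u<s(\beta,0)$.
\end{proof}

\end{document}
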